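# On Approximating the Number of Relevant Variables in a Noisy Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries are needed to approximate the number of variables that a function depends on, when the function may have been corrupted adversarially. The task is to distinguish functions that are $\epsilon_1$-close to a $k$-junta from functions that are $\epsilon_2$-far from every $(1+\gamma)k$-junta. Let $\delta=\epsilon_2-\epsilon_1$. We show that once $\gamma\ge C\epsilon_1\epsilon_2/\delta^2$, for an absolute constant $C$, the query complexity is
$$\tilde\Theta\left(\frac k\delta+\frac{k\epsilon_2^2}{\delta^2}+\frac{\epsilon_2}{\delta^2}\right)$$
for essentially all values of the parameters. Earlier work gave upper bounds of $\mathrm{poly}(k,1/\delta)$. Our algorithm runs in polynomial time and works for every product distribution and every finite range. Our lower bound holds even when $\gamma$ is exponential in $k$.

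## 1 Introduction

A function that comes from measurements usually depends, at least slightly, on all of its variables. The useful quantity is then the number of variables needed to predict it well. A function is a *$k$-junta* if it depends on at most $k$ variables. Let $d_k(f)$ be the smallest probability with which a $k$-junta disagrees with $f$ on a random input, and let
$$r_\epsilon(f)=\min\{k: d_k(f)\le\epsilon\}.$$
We would like to approximate $r_\epsilon(f)$ using few queries to $f$.

The corresponding decision problem is one of tolerant testing [12]. A *$(k,K,\epsilon_1,\epsilon_2)$-tester* accepts if $d_k(f)\le\epsilon_1$ and rejects if $d_K(f)\ge\epsilon_2$, in each case with probability at least $2/3$. We write $\delta=\epsilon_2-\epsilon_1$ throughout.

Without noise, that is, for $\epsilon_1=0$, the dependence on $k$ is nearly linear. Blais [2] tests juntas with $O(k/\epsilon_2+k\log k)$ queries. Fischer et al. [7] asked whether taking $K=2k$ makes the problem much easier, and Ron and Tsur [14] showed that $\Omega(k/\log k)$ queries are still required.

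With noise and $K=k$, the best known tester performs $2^{\tilde O(k^{1/3})}$ queries for constant $\delta$ [5], and $k^{\Omega(\log(1/\delta))}$ queries are necessary [4, 15]. Here a larger $K$ does help. Blais et al. [3] gave a $(k,4k,\epsilon/16,\epsilon)$-tester. De, Mossel and Neeman [6] handled all $\epsilon_1<\epsilon_2$ with $K=O(k^2/\delta^2)$, which Iyer, Tal and Whitmeyer [9] reduced to $K=O(k/\delta^2)$. All three query bounds are stated as unspecified polynomials in $k$ and $1/\delta$. This leaves the following question: *how much does noise really add to the cost of approximating the number of relevant variables?*

**Our Results.** We answer this question up to logarithmic factors, in all the parameters. Define
$$Q(k,\epsilon_1,\epsilon_2)=\frac k\delta+\frac{k\epsilon_2^2}{\delta^2}+\frac{\epsilon_2}{\delta^2}.$$

**Theorem 1.1** *Let $k$ be sufficiently large, and suppose that $0\le\epsilon_1<\epsilon_2\le0.49$, $\delta\ge2^{-k/10}$, $k\le K\le2^{k/10}$ and $n\ge1000K+2k^2$. Every $(k,K,\epsilon_1,\epsilon_2)$-tester for Boolean functions of $n$ uniform bits performs $\Omega(Q/\log k)$ queries.*

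The remaining theorems hold over any finite product domain, under any product distribution from which we can sample, and for any finite range. All the algorithms run in polynomial time.

**Theorem 1.2** *There is an absolute constant $C$ such that the following holds for all $k\ge1$ and $0\le\epsilon_1<\epsilon_2\le1$. For $K=\lfloor(1+C\epsilon_1\epsilon_2/\delta^2)k\rfloor$, there is a $(k,K,\epsilon_1,\epsilon_2)$-tester that performs $O(Q\log^3(2k/\delta))$ queries.*

Two special cases are of particular interest.

- The problem of [9], with $K=O(k/\delta^2)$ and arbitrary thresholds, has worst-case query complexity $\tilde\Theta(k/\delta^2)$.
- For $\gamma\le1$, the problem of [14], with $K=(1+\gamma)k$ and distance $\epsilon$, can be solved with $\tilde O(k/\epsilon)$ queries even if an $\Omega(\gamma\epsilon)$ fraction of the values is corrupted.

The tester is derived from an algorithm that finds the variables. For a set $U$ of variables, let $d(U)$ be the distance from $f$ to the closest function that depends only on $U$.

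**Theorem 1.3** *There is an algorithm that, given $k\ge 1$, $0<\eta\le\epsilon\le1$ and query access to a function of $n$ variables, outputs a set $U$ with the following guarantee. For every $T$ with $|T|\le k$ and $d(T)\le\epsilon$,*
$$\mathbb E\big[\max\{0,d(U)-d(T)\}\big]\le\eta\qquad\text{and}\qquad\mathbb E|U\setminus T|\le5\cdot10^4\,\frac{k\epsilon\,d(T)}{\eta^2}+\frac1{100}.$$
*If such a $T$ exists, the expected number of queries is $O\big((k/\eta+k\epsilon^2/\eta^2)\log^2(2k/\eta)\log(2nk/\eta)\big)$.*

We also obtain an approximation algorithm that needs no advance bound on the number of variables.

**Theorem 1.4** *Let $r=\max\{1,r_{\epsilon_1}(f)\}$. There is an algorithm that, given only $\epsilon_1<\epsilon_2$, with probability at least $2/3$ performs $O(Q(r,\epsilon_1,\epsilon_2)\log^5(2r/\delta))$ queries and outputs $\hat r$ such that*
$$r_{\epsilon_2}(f)\le\hat r\le(1+C\epsilon_1\epsilon_2/\delta^2)\,r.$$

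We did not optimize $C$, but a variant of the algorithm attains the exact parameters of [3].

**Theorem 1.5** *There is a $(k,4k,\epsilon/16,\epsilon)$-tester that performs $O\big(\frac k\epsilon\log^3\frac{2k}\epsilon\big)$ queries.*

Some condition on $K$ is needed in Theorem 1.2, since Chen and Patel [4] rule out $\mathrm{poly}(k,1/\delta)$ queries for $K=k+o(k)$. We do not claim that our condition is the weakest possible, and we do not determine the logarithmic factors.

**Techniques.** The tester of [2] finds a relevant variable by binary search between two inputs on which $f$ differs. Noise can divert such a search to an irrelevant variable. Moreover, if $f(x)$ is a coin whose bias varies smoothly with a normalized sum of $k$ variables, then each variable moves the bias by only about $1/\sqrt k$. Detecting one of them by sampling takes about $k$ queries. However, the same queries detect all $k$ of them, so the cost *per variable* is small.

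We turn this observation into a procedure that works for every function. It samples variables roughly in proportion to their normalized influences (also called Shapley effects [11]), at polylogarithmic expected cost. The idea of sampling repeatedly by normalized influence is due to [9], as is the use of degree-one coefficients of random restrictions to express these influences. That work first builds oracles for the candidate variables and estimates all their influences. We avoid both steps. We draw a random threshold $u$, spend about $1/u$ queries, and report every coefficient whose square exceeds $u$. Random accuracy levels of this kind are familiar from precision sampling [1].

To obtain the right dependence on $\epsilon_2$ and $\delta$, we spend extra effort only on restrictions of $f$ that are seen to be non-constant. The final distance is estimated by the multilevel Monte Carlo method [8], and the dependence on $n$ is removed by a random partition, as in [7, 2, 3].

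The lower bound builds on the reduction of [14] from the Distinct Elements problem. We add noise and a hidden sign at each address. We then show that when the signal has strength $\beta$, an adaptive query is worth only $\beta^2$ samples.

**Organization.** Section 2 contains notation and two basic claims. Theorems 1.1–1.3 are proved in Section 3, and Theorems 1.4 and 1.5 in Section 4.

## 2 Preliminaries

Let $f:Y_1\times\dots\times Y_n\to R$, where all the sets are finite and inputs are drawn from a product distribution $\mathcal D$. For $U\subseteq[n]$, we write $\bar U=[n]\setminus U$. The function of the variables in $\bar U$ obtained by assigning $\sigma$ to $U$ is denoted $f_{U=\sigma}$. Logarithms are in base 2.

**Definition 2.1** *The* influence *$I(A)$ of $A\subseteq[n]$ is $\Pr[f(x)\ne f(x')]$, where $x\sim\mathcal D$ and $x'$ is obtained from $x$ by resampling the variables in $A$.*

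Let $F(x)\in\mathbb R^R$ be the indicator vector of $f(x)$, and let $F_U=\mathbb E[F\mid x_U]$. The best predictor given $x_U$ is the most likely value, so $d(U)=1-\mathbb E\|F_U\|_\infty$. Also, $I(\bar U)=1-\mathbb E\|F_U\|_2^2$. Every probability vector $p$ satisfies $\|p\|_\infty^2\le\|p\|_2^2\le\|p\|_\infty$, and hence
$$d(U)\le I(\bar U)\le2d(U).\tag{1}$$

We use the Efron–Stein decomposition $F=\sum_SF^{=S}$ [10, Section 8.3]. The term $F^{=S}$ depends only on $x_S$, and it averages to zero over each single variable in $S$. Furthermore, $F_U=\sum_{S\subseteq U}F^{=S}$. The numbers $\mu(S)=\mathbb E\|F^{=S}\|_2^2$ form a probability distribution, and $I(A)=\mu\{S:S\cap A\ne\emptyset\}$. For $W\subseteq V$,
$$d(W)-d(V)\le\mathbb E\|F_V-F_W\|_2\le\sqrt{\mu\{S:S\subseteq V,\ S\not\subseteq W\}}.\tag{2}$$

A subscript indicates that these quantities refer to a function other than $f$. For a function $g$, let $v_g=1-\mu_g(\emptyset)$, which is the probability that $g$ differs on two independent inputs. Let $\rho_g(T)=\mu_g\{S:\emptyset\ne S\subseteq T\}$. The first claim sharpens (2) for functions that are nearly constant.

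**Claim 2.1** *For every $g$ and $T$, we have $d_g(\emptyset)-d_g(T)\le2\rho_g(T)+4v_g\sqrt{\rho_g(T)}$.*

**Proof:** If $v_g\ge1/4$, this follows from (2). Otherwise, let $p$ be the distribution of $g(x)$, and let $P$ be its conditional distribution given $x_T$. Then $\mathbb EP=p$ and $\mathbb E\|P-p\|_2^2=\rho_g(T)$. The most likely value $y$ has $p(y)\ge1-v_g>3/4$, and the left-hand side of the claim equals $\mathbb E[\|P\|_\infty-P(y)]$.

The expression in this expectation vanishes when $P(y)\ge1/2$. When $P(y)<1/2$, it is at most
$$1-2P(y)\le2\big(3/4-P(y)\big)^2\le2\big(p(y)-P(y)\big)^2.$$
Its expectation is therefore at most $2\rho_g(T)$. ∎

Suppose we place each variable, independently and uniformly, in one of $M$ blocks. Viewing each block as one variable turns $f$ into a function $\tilde f$ of $M$ variables, again under a product distribution. Clearly $d_k(\tilde f)\le d_k(f)$. We need the following converse.

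**Claim 2.2** *For every integer $K\ge1$ and every $0<\eta\le1$, there is $M=O(K^6/\eta^8)$ such that $d_K(\tilde f)\ge d_K(f)-\eta$ with probability at least $0.97$.*

**Proof:** Set $\zeta=\eta^4/(800K^2)$ and $M=\lceil50K^2/\zeta^2\rceil$. Let $p_i=\mu\{S:i\in S,\ |S|\le K\}$, so that $\sum_ip_i\le K$. The set $H=\{i:p_i\ge\zeta\}$ has size at most $K/\zeta$. For a block $B$, let $w_B=\sum_{i\in B\setminus H}p_i$. By Markov's inequality, each of the following events fails with probability at most $0.01$.

1. No block contains two members of $H$. Indeed, the expected number of such pairs is at most $K^2/(2\zeta^2M)$.
2. The sets of size greater than $K$ that meet at most $K$ blocks have total mass at most $\eta^2/2$. Indeed, any fixed $K+1$ elements of such a set include two in the same block, so the expected mass is at most $K^2/M$.
3. $\sum_Bw_B^2\le\eta^4/(4K)$. Indeed, the sum has expectation at most $\zeta K+K^2/M\le2\zeta K$.

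Assume all three events hold. Let $V$ be a union of at most $K$ blocks, and let $W=V\cap H$. Then $|W|\le K$. By Cauchy–Schwarz, the weights $w_B$ of these blocks sum to at most $\eta^2/2$. Thus $\mu\{S:S\subseteq V,\ S\not\subseteq W\}\le\eta^2$, and (2) gives $d(V)\ge d(W)-\eta\ge d_K(f)-\eta$. ∎

## 3 Distinguishing between Functions Close to a $k$-Junta and Functions Far from Every $K$-Junta

### 3.1 The Lower Bound

In this subsection bits take values in $\{\pm1\}$, and "with high probability" means with probability $1-o(1)$ as $k\to\infty$. Put $\xi=1/200$ and $n'=1000K+k^2$. We call the elements of $[n']$ *colors*.

We need a form of the support-size lower bound in which $K/k$ may be arbitrarily large. It follows by the moment-matching method of [13, 16, 17], and we include a proof.

**Claim 3.1** *There are randomly chosen distributions $p^+$ and $p^-$ over $[n']$ with the following properties.*

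1. *With high probability, $p^+$ is supported on at most $k/2$ colors.*
2. *With high probability, every set of $K$ colors has mass at most $\xi$ under $p^-$.*
3. *For some $m=\Omega(k/\log k)$, the two experiments "choose $p^\pm$ and output $m$ independent samples from it" are at statistical distance $o(1)$.*

**Proof:** Let $s=\lfloor k/4\rfloor$, $D=\lceil\log s\rceil$ and $\Lambda=1+1600D^2$. Let $T_D$ be the Chebyshev polynomial of degree $D$. The polynomial $T_D\big(\frac{\Lambda+1-2t}{\Lambda-1}\big)$ takes the values $(-1)^j$ at points $1=t_0<\dots<t_D=\Lambda$.

By Lagrange interpolation, there are numbers $c_j$ of sign $(-1)^j$ such that $q(0)=\sum_jc_jq(t_j)$ for all polynomials $q$ of degree at most $D$. In particular, $\sum_jc_j=1$ and
$$\sum_j|c_j|=T_D\Big(1+\frac2{\Lambda-1}\Big)\le\cosh\frac{2D}{\sqrt{\Lambda-1}}<1.002.$$
Let $\kappa=2/(1+\sum_j|c_j|)>0.999$. Let $P^+$ give mass $\kappa|c_j|$ to $t_j$ for even $j$. Let $P^-$ give mass $\kappa|c_j|$ to $t_j$ for odd $j$, and mass $\kappa$ to $0$. These are probability distributions with the same first $D$ moments.

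To choose $p^\pm$, create independently for each $j$ a Poisson number of colors of weight $t_j$, where the mean of this number is $sP^\pm(t_j)/t_j$. Give these colors distinct random names in $[n']$. For $p^-$, also spread a total weight of $\kappa s$ evenly over the remaining colors, which we call *rare*. Finally, normalize the weights.

With high probability at most $2s$ colors are created. The total weight has mean $s$ and variance at most $s\Lambda$, so with high probability it is $(1\pm o(1))s$. (If the construction is undefined, choose any distribution.) Item 1 follows. For Item 2, the non-rare colors have mass at most $0.001+o(1)$, and any $K$ rare colors have mass at most $0.001$.

For Item 3, let $\alpha=D/(12\Lambda)$. Take a Poisson number of copies of each color, with mean $\alpha$ times its weight, and order the copies randomly. With high probability no rare color repeats. Thus, up to statistical distance $o(1)$, the numbers of colors appearing exactly $i+1$ times, for $i\ge0$, are independent Poisson variables with means
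$$m_i^\pm=\frac{s\alpha}{i+1}\;\mathbb E_{t\sim P^\pm}\left[e^{-\alpha t}\frac{(\alpha t)^i}{i!}\right].$$
Here the rare colors account for the term $t=0$. When the exponential is expanded, all terms of degree at most $D$ cancel in $m_i^+-m_i^-$. Therefore
$$\sum_i|m_i^+-m_i^-|\le2s\alpha\sum_{j>D}\frac{(2\alpha\Lambda)^j}{j!}\le2s\alpha\,2^{-D}=o(1).$$

This sum bounds the statistical distance between the two vectors of counts. By symmetry, the counts determine the distribution of the ordered sample in the same way in both experiments. Given the weights and its length, the ordered sample consists of independent draws from $p^\pm$. Its length is at least $m=\lfloor\alpha s/2\rfloor$ with high probability, which proves Item 3. ∎

We now map a distribution $p$ over colors to a random Boolean function $f(a,x)$. Here $a$ is an *address* of $\lfloor k/2\rfloor$ bits and $x\in\{\pm1\}^{n'}$. For larger $n$ we add dummy variables, which changes neither $d_k$ nor $d_K$. The map has parameters $\theta,\beta\in[0,1]$ and $\nu\in[0,1/2]$. Each address is independently *active* with probability $\theta$.

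- An active address $a$ receives a color $\psi(a)\sim p$ and a uniform sign $s(a)$. Independently for each $x$, the value $f(a,x)$ equals $s(a)x_{\psi(a)}$ with probability $(1+\beta)/2$, and equals its negation otherwise.
- At an inactive address, independently for each $x$, the value $f(a,x)$ is $-1$ with probability $\nu$, and is $1$ otherwise.

Let $e_0=\theta(1-\beta)/2+(1-\theta)\nu$.

**Claim 3.2** *If $p$ is supported on at most $k/2$ colors, then with high probability $d_k(f)\le e_0+\xi\delta$. If, in addition, $\beta=1$ and $\nu=0$, then $d_k(f)=0$. If every set of $K$ colors has mass at most $\xi$, then with high probability*
$$d_K(f)\ge e_0+(1-\xi)\theta\beta/2-\xi\delta.$$

**Proof:** By Hoeffding's inequality and a union bound, with high probability each of the following is within $\xi\delta/3$ of its expectation:

- for every set $V$ of at most $K$ colors, including $V=\emptyset$, the fraction of addresses that are active with a color outside $V$;
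- conditioned on the active addresses, colors and signs, the distance from $f$ to each $K$-junta.

The first union bound uses $K\log n'=o(\delta^22^{k/2})$. The second is over at most $(n'+k)^K2^{2^K}$ juntas, and each distance is an average of more than $2^{1000K}$ independent terms.

For the upper bounds, use the $k$-junta that equals $s(a)x_{\psi(a)}$ at active addresses and $1$ elsewhere. For the lower bound, fix any $K$-junta. Its expected error is at least $\nu$ at an inactive address and at least $(1-\beta)/2$ at an active one. It is exactly $1/2$ at an active address whose color is not among the junta's variables. Averaging over the addresses gives the claim. ∎

**Claim 3.3** *An adaptive algorithm that performs $q$ queries to the random function $f$ can be simulated exactly using at most $q\min\{\theta,\beta^2\}$ samples from $p$ in expectation.*

**Proof:** We may assume that no query is repeated. Drawing $\psi(a)$ at the first visit to an active address gives the bound $q\theta$.

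For the other bound, let $\chi=\sqrt{1-\beta^2}$ and consider an active address of color $i$. The probability that queries $x^1,\dots,x^j$ at this address receive answers $y=(y_1,\dots,y_j)$ is
$$L_i(y)=2^{-j}\cdot\frac12\left(\prod_{l\le j}(1+\beta y_lx_i^l)+\prod_{l\le j}(1-\beta y_lx_i^l)\right)\ge(\chi/2)^j,$$
by the inequality of arithmetic and geometric means. Let $L_i'(y)=L_i(y)-(\chi/2)^j\ge0$.

In the simulation, each active address is initially *closed*. On a query to a closed address, we first *open* it with probability $1-\chi$, and only upon opening do we draw its color. If it stays closed, we answer with a uniform sign. At an open address with color $i$ and previous answers $y$, we answer $y'$ with probability proportional to $L_i'(y,y')$.

Think of the color $i$ as drawn in advance. We claim that the probability of answering $y$ and being closed is $(\chi/2)^j$, and that the probability of answering $y$ and being open is $L_i'(y)$. The first statement is immediate. The second follows by induction: the probability of having answered $y$ and being open just before the next answer is
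$$L_i'(y)+(1-\chi)(\chi/2)^j=L_i(y)-2(\chi/2)^{j+1}=L_i'(y,1)+L_i'(y,-1).$$

Thus each address produces its answers with the correct probability. Once the coins of the algorithm are fixed, the probability of a transcript is a product over addresses, so the simulation is exact for adaptive algorithms as well. Inactive addresses need no samples, and each query opens an address with probability at most $1-\chi\le\beta^2$. ∎

**Proof of Theorem 1.1:** Let $e^*=\max\{0,\epsilon_1-\xi\delta\}$ and $\omega=2\delta(1+4\xi)$. Then
$$2\epsilon_2\le2e^*+\omega\le2\epsilon_2(1+4\xi)<1.$$
Hence both of the following choices of parameters are valid:
$$(\theta,\beta,\nu)=\Big(\omega,\ 1,\ \frac{e^*}{1-\omega}\Big)\qquad\text{and}\qquad(\theta,\beta,\nu)=\Big(2e^*+\omega,\ \frac\omega{2e^*+\omega},\ 0\Big).$$
In both, $e_0=e^*$ and $\theta\beta=\omega$. If $e^*=0$, both have $\beta=1$ and $\nu=0$. Since $(1-\xi)(1+4\xi)\ge1+2\xi$, Claim 3.2 shows that with high probability $p^+$ yields $d_k(f)\le\epsilon_1$ and $p^-$ yields $d_K(f)\ge\epsilon_2$.

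Suppose a tester performs $q$ queries, where $20q\min\{\theta,\beta^2\}\le m$. Simulate it by Claim 3.3, and abort if more than $m$ samples are needed. This changes each acceptance probability by at most $1/20$, so the simulation distinguishes $p^+$ from $p^-$ with constant advantage. This contradicts Claim 3.1.

The first choice has $\theta=O(\delta)$, and the second has $\beta=O(\delta/\epsilon_2)$. Consequently,
$$q=\Omega\left(\frac k{\log k}\Big(\frac1\delta+\frac{\epsilon_2^2}{\delta^2}\Big)\right).$$

Finally, take $\theta=0$ and $\beta=1$. By Claim 3.2, the tester must distinguish $\nu=e^*$ from $\nu=\nu':=\epsilon_2+\xi\delta$. The answers are now independent coin tosses. Their Kullback–Leibler divergence is at most $(\nu'-e^*)^2/(\nu'(1-\nu'))=O(\delta^2/\epsilon_2)$ per query, so $q=\Omega(\epsilon_2/\delta^2)$ by Pinsker's inequality. ∎

### 3.2 The Algorithm

Given $k$ and $\eta$, let $N\ge3$ be the least integer for which
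$$\tau:=\frac{3k\ln N}N\le10^{-7}\,\frac{\eta^2}k.$$
Then $\log N=O(\log(2k/\eta))$. The procedure in Figure 1 takes the place of binary search.

> **Sample-variables**
>
> Input: query access to a function $g$ of at most $n$ variables, and an effort parameter $b\ge1$.
>
> Draw a Poisson point process on $[1/N,1/2]\times[1/N,1]$ with intensity $b\,dt\,du/t$. For each point $(t,u)$, independently:
>
> 1. Put each variable in a set $A$ independently with probability $2t$. Draw two independent inputs $x,y$ of $g$, and a uniformly random map $h:R\to\{\pm1\}$.
> 2. For $z\in\{\pm1\}^A$, let $w^z$ be obtained from $x$ by replacing $x_i$ with $y_i$ whenever $z_i=-1$. For $i\in A$, define $a_i=\mathbb E_z[z_i\,h(g(w^z))]$.
> 3. Query $g(w^z)$ for $\lceil200\ln(2nN)/u\rceil$ uniform choices of $z$. From these queries compute the empirical estimates $\hat a_i$ of all the $a_i$.
> 4. Report every $i\in A$ with $\hat a_i^2\ge u$.

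*Figure 1: Sample-variables.*

**Claim 3.4** *Let $T$ be a set of at most $k$ variables of $g$, and let $\bar T$ be the set of its other variables. In expectation,* **Sample-variables**

1. *reports at least $0.32\min\{1,b\rho_g(T)\}-b\tau$ distinct variables of $T$;*
2. *reports at most $b(1.25\,I_g(\bar T)+\tau)$ variables outside $T$;*
3. *performs $O(b\log^2N\log(nN))$ queries.*

**Proof:** Item 3 follows by integrating the cost $O(\log(nN)/u)$ against the intensity.

Set $a_i=0$ for $i\notin A$. We first compute $\mathbb E[a_i^2]$ for a fixed $t$. Let $G$ be the indicator-vector form of $g$, and fix $A$, $z$ and $z'$. The expectation
$$\mathbb E_{x,y}\big\langle G^{=S}(w^z),\,G^{=S'}(w^{z'})\big\rangle$$
equals $\mu_g(S)$ if $S=S'$ and $z,z'$ agree on $S\cap A$. Otherwise it is zero, because some $x_l$ or $y_l$ is an argument of just one factor, and that factor averages to zero over it. Averaging over $h$ as well, we get for $i\in A$
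$$\mathbb E_{x,y,h}[a_i^2]=\mathbb E_{x,y}\big\|\mathbb E_z[z_iG(w^z)]\big\|_2^2=\sum_{S\ni i}\mu_g(S)\,2^{-|S\cap A|}.$$
Averaging over $A$ gives $\mathbb E[a_i^2]=\sum_{S\ni i}\mu_g(S)\,t(1-t)^{|S|-1}$. Therefore
$$\varphi_i:=\int_{1/N}^{1/2}\mathbb E[a_i^2]\,\frac{dt}t=\sum_{S\ni i}\frac{\mu_g(S)}{|S|}\Big((1-1/N)^{|S|}-2^{-|S|}\Big).$$
The last factor lies in $[0,1]$ and is at least $1/2-|S|/N$. Hence
$$\sum_{i\in T}\varphi_i\ge\frac{\rho_g(T)}2-\frac kN\qquad\text{and}\qquad\sum_{i\notin T}\varphi_i\le I_g(\bar T).\tag{3}$$

By Hoeffding's inequality, $|\hat a_i-a_i|\le\sqrt u/10$ except with probability $1/(nN)$. When this holds, $i$ is reported if $u\le a_i^2/1.21$, and only if $u\le a_i^2/0.81$.

The number of points at which $i$ is reported is a Poisson variable. Denote its mean by $b\pi_i$. Integrating over $u$ and then over $t$, and using $a_i^2\le1$, we obtain
$$\frac{\varphi_i}{1.21}-\frac{2\ln N}N\le\pi_i\le\frac{\varphi_i}{0.81}+\frac{\ln N}{nN}.$$
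Together with (3), this proves Item 2 and shows that $\sum_{i\in T}\pi_i\ge0.4\rho_g(T)-\tau$. The expected number of distinct reported variables of $T$ is thus
$$\sum_{i\in T}(1-e^{-b\pi_i})\ge1-e^{-b\sum_{i\in T}\pi_i}\ge1-e^{-0.4b\rho_g(T)}-b\tau.$$
Item 1 follows, since $1-e^{-0.4s}\ge0.32\min\{1,s\}$ for $s\ge0$. ∎

The algorithm for Theorem 1.3 is given in Figure 2. Its Steps 2 and 3 correspond to the two terms in Claim 2.1.

> **Select-variables**
>
> Input: query access to $f$, and parameters $k$ and $\eta\le\epsilon$.
>
> Let $\lambda$ be the power of two in $[32\epsilon/\eta,64\epsilon/\eta)$. Start with $U=\emptyset$, and perform $J=\lceil86k/\eta\rceil$ rounds of the following steps. Then output $U$.
>
> 1. Draw an assignment $\sigma$ to $U$ according to $\mathcal D$, and let $g=f_{U=\sigma}$.
> 2. Run **Sample-variables** on $g$ with $b=1$.
> 3. Query $g$ on two independent inputs. If the values differ, then for each $j=0,\dots,\log\lambda$, with probability $2^{-j}$ run **Sample-variables** on $g$ with $b=4^j$.
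> 4. Add all the reported variables to $U$.

*Figure 2: Select-variables.*

**Proof of Theorem 1.3:** Fix $T$ with $|T|\le k$ and $d(T)\le\epsilon$, and let $\Delta(U)=\max\{0,d(U)-d(T)\}$.

We first show that a round makes progress proportional to $\Delta(U)$. Fix $U$ and $\sigma$, and write $v=v_g$ and $\rho=\rho_g(T\setminus U)$. Let $X_\sigma$ be the expected number of variables of $T$ added in the round. By Claim 3.4, Step 2 alone gives $X_\sigma\ge0.32\rho-\tau$.

If $\rho\ge\lambda^{-2}$, let $j\ge0$ be minimal such that $4^j\rho\ge1$. Then $2^j\le\lambda$ and $2^{-j}\ge\sqrt\rho/2$. The call with this $j$ is made with probability $v2^{-j}$, so
$$X_\sigma\ge v2^{-j}(0.32-4^j\tau)\ge0.16\,v\sqrt\rho-\lambda\tau.$$
Consequently, $X_\sigma\ge0.16\,v(\sqrt\rho-1/\lambda)-\lambda\tau$ for every value of $\rho$. Substituting the two bounds on $X_\sigma$ into Claim 2.1 gives
$$d_g(\emptyset)-d_g(T\setminus U)\le32(X_\sigma+\lambda\tau)+4v/\lambda.$$

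Now average over $\sigma$, and let $X=\mathbb E_\sigma X_\sigma$. The left-hand side becomes $d(U)-d(U\cup T)\ge d(U)-d(T)$. By (1),
$$\mathbb E_\sigma[v]=I(\bar U)\le2d(U)\le2(\Delta(U)+\epsilon).\tag{4}$$
Since $\lambda\ge32\epsilon/\eta\ge32$ and $32\lambda\tau\le\eta/8$, we obtain $\Delta(U)\le32X+\Delta(U)/4+3\eta/8$. Hence
$$\Delta(U)\le43X+\eta/2.$$

Let $U_l$ be the set after $l$ rounds. At most $k$ variables of $T$ are ever added, so
$$\sum_{l<J}\mathbb E\Delta(U_l)\le43k+J\eta/2\le J\eta.\tag{5}$$
As $\Delta(U_l)$ is non-increasing in $l$, it follows that $\mathbb E\Delta(U_J)\le\eta$.

We next bound the cost. Given $U$ and $\sigma$, the expected sum of the effort parameters in a round is at most $1+2\lambda v$. By (4) and (5), the expected sum over all rounds is at most
$$J\big(1+4\lambda(\eta+\epsilon)\big)=O(k/\eta+k\epsilon^2/\eta^2).$$
Item 3 of Claim 3.4 now gives the stated number of queries.

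Finally, we bound $|U\setminus T|$. In each round, $\mathbb E_\sigma I_g(\bar T\setminus U)=I(\bar T\setminus U)\le I(\bar T)\le2d(T)$, and $1+2\lambda v\le3\lambda$. By Item 2 of Claim 3.4,
$$\mathbb E|U_J\setminus T|\le3\lambda J\big(2.5\,d(T)+\tau\big)\le5\cdot10^4\,\frac{k\epsilon\,d(T)}{\eta^2}+\frac1{100}.\qquad∎$$

To obtain a tester, it remains to evaluate the selected set.

**Claim 3.5** *Given $U$ and $0<\eta\le\epsilon\le1$, one can compute $\hat d$ with $\mathbb E(\hat d-d(U))^2\le\eta^2d(U)/\epsilon$, using $O\big(\frac\epsilon{\eta^2}\log^2\frac2\eta\big)$ queries.*

**Proof:** Draw an assignment $\sigma$ to $U$. Let $p$ be the distribution of the values of $f_{U=\sigma}$, and let $\hat p_j$ be the empirical distribution of its values on the first $2^j$ of a sequence of independent inputs. Put $Z=1-\|p\|_\infty$ and $Z_j=1-\|\hat p_j\|_\infty$. Then $\mathbb EZ=d(U)$, $Z_0=0$, and
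$$\mathbb E(Z_j-Z)^2\le\mathbb E\|\hat p_j-p\|_2^2=2^{-j}I(\bar U)\le2^{1-j}d(U).$$
In particular, $\mathbb E(Z_j-Z_{j-1})^2\le12\cdot2^{-j}d(U)$.

Let $\ell=\lceil\log(4\epsilon/\eta^2)\rceil$. For each $j=1,\dots,\ell$, average $\lceil24\ell\epsilon/(\eta^22^j)\rceil$ independent copies of $Z_j-Z_{j-1}$, each with its own $\sigma$. Let $\hat d$ be the sum of these averages. Its mean is $\mathbb EZ_\ell$, and its squared bias and its variance are each at most $\eta^2d(U)/(2\epsilon)$. A copy at level $j$ costs $2^j$ queries, so the total is $O(\ell^2\epsilon/\eta^2)$. ∎

**Proof of Theorem 1.2:** Set $\eta=\delta/100$, $\epsilon=\epsilon_2$ and $C=5\cdot10^{10}$. The tester works as follows.

1. Form $\tilde f$ as in Claim 2.2, with parameters $K$ and $\eta$.
2. Run **Select-variables** on $\tilde f$. Stop and reject if it exceeds $100$ times the query bound of Theorem 1.3. Reject also if $|U|>K$.
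3. Compute $\hat d$ by Claim 3.5, and accept if and only if $\hat d\le\epsilon_1+\delta/2$.

The function $\tilde f$ has $M=\mathrm{poly}(k/\delta)$ variables, so the number of queries is $O(Q\log^3(2k/\delta))$. Below, $d(\cdot)$ refers to $\tilde f$.

Suppose $d_k(f)\le\epsilon_1$. Then some set $T$ of at most $k$ blocks has $d(T)\le\epsilon_1$. We apply Markov's inequality to each guarantee of Theorem 1.3. The query limit is exceeded with probability at most $0.01$. If $|U|>K$, then the integer $|U\setminus T|$ is at least $\max\{1,Ck\epsilon_1\epsilon_2/\delta^2\}$, which happens with probability at most $0.02$. We have $d(U)>\epsilon_1+\delta/4$ with probability at most $0.04$. If none of these events occurs, then by Claim 3.5 Step 3 rejects with probability at most $16\eta^2/\delta^2<0.01$.

Suppose $d_K(f)\ge\epsilon_2$. With probability at least $0.97$, every set $U$ that can reach Step 3 has $d(U)\ge\epsilon_2-\eta$. Acceptance then requires an estimation error of at least $s=d(U)-\epsilon_2+\delta/2\ge0.49\delta$. Since $d(U)\le\epsilon_2+s$ and $\epsilon_2\ge\delta$, Claim 3.5 bounds the probability of such an error by $\eta^2/s^2+\eta^2/(\epsilon_2s)<0.01$. ∎

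## 4 Two Variants of the Algorithm

### 4.1 An Unknown Number of Variables

**Proof of Theorem 1.4:** We call the tester of Theorem 1.2 with several values of $k$. The error probability of the $j$th call is reduced to $1/(10j^2)$ by taking the majority of $O(\log(2j))$ repetitions. With probability at least $2/3$ no call errs, and we assume this below.

Try $k=1,2,4,\dots$ until a value is accepted. If this value is not $1$, perform a binary search between the last two values, always keeping a rejected lower endpoint and an accepted upper endpoint. We end with an accepted value $k$ such that either $k=1$ or $k-1$ was rejected. Output $\hat r=\lfloor(1+C\epsilon_1\epsilon_2/\delta^2)k\rfloor$.

Every tested value that is at least $r$ is accepted, so $k\le r$. Since $k$ was accepted, $d_{\hat r}(f)<\epsilon_2$, and so $r_{\epsilon_2}(f)\le\hat r$. There are $O(\log(2r))$ calls, each with a value below $2r$, which gives the query bound. ∎

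### 4.2 Explicit Constants for Low Noise

**Proof of Theorem 1.5:** Let $\eta=\epsilon/100$, and form $\tilde f$ as in Claim 2.2 with $K=4k$. Perform $J=\lceil200k/\epsilon\rceil$ rounds of **Select-variables** on $\tilde f$, omitting Step 3. Reject if the number of queries exceeds $100$ times the bound on its expectation given by Claim 3.4.

Let $U$ be the last of the sets $U_0\subseteq\dots\subseteq U_J$ that has size at most $4k$. Using $O(1/\epsilon)$ pairs of queries as in Definition 2.1, distinguish $I(\bar U)\le0.8\epsilon$ from $I(\bar U)\ge0.99\epsilon$ with error probability $0.01$. Accept in the former case. The total number of queries is as stated.

If $d_{4k}(f)\ge\epsilon$, then Claim 2.2 and (1) give $I(\bar U)\ge0.99\epsilon$ with probability at least $0.97$. The tester thus rejects with probability at least $0.96$.

If $d_k(f)\le\epsilon/16$, then by (1) some set $T$ of at most $k$ blocks has $I(\bar T)\le\epsilon/8$. Call a round *early* if it starts from a set $U_l$ with $I(\bar U_l)>0.8\epsilon$. The early rounds form an initial segment. In an early round,
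$$\mathbb E_\sigma\,\rho_g(T\setminus U_l)=I(\bar U_l)-I(\overline{U_l\cup T})\ge0.675\epsilon.$$
By Claim 3.4, such a round adds in expectation at least $0.21\epsilon$ members of $T$ and at most $0.157\epsilon$ other variables. Hence the expected number of early rounds is at most $k/(0.21\epsilon)$, and in expectation they add at most $0.75k$ variables outside $T$.

By Markov's inequality, except with probability $0.024+0.25$, there are fewer than $J$ early rounds and they add at most $3k$ variables outside $T$. In that case the set reached after the early rounds has size at most $4k$, so it is contained in $U$, and $I(\bar U)\le0.8\epsilon$. Including the query limit and the final test, the probability of rejection is less than $1/3$. ∎

## References

[1] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *Proceedings of FOCS*, 2011.

[2] E. Blais. Testing juntas nearly optimally. In *Proceedings of STOC*, 2009.

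[3] E. Blais, C. Canonne, T. Eden, A. Levi, and D. Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. In *Proceedings of SODA*, 2018.

[4] X. Chen and S. Patel. New lower bounds for adaptive tolerant junta testing. In *Proceedings of FOCS*, 2023.

[5] X. Chen, S. Patel, and R. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv preprint, 2025.

[6] A. De, E. Mossel, and J. Neeman. Junta correlation is testable. In *Proceedings of FOCS*, 2019.

[7] E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. *Journal of Computer and System Sciences*, 68(4):753–787, 2004.

[8] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

[9] V. Iyer, A. Tal, and M. Whitmeyer. Junta distance approximation with sub-exponential queries. In *Proceedings of CCC*, 2021.

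[10] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[11] A. Owen. Sobol' indices and Shapley value. *SIAM/ASA Journal on Uncertainty Quantification*, 2(1):245–251, 2014.

[12] M. Parnas, D. Ron, and R. Rubinfeld. Tolerant property testing and distance approximation. *Journal of Computer and System Sciences*, 72(6):1012–1042, 2006.

[13] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39(3):813–842, 2009.

[14] D. Ron and G. Tsur. On approximating the number of relevant variables in a function. *ACM Transactions on Computation Theory*, 5(2), 2013.

[15] A. Tal and W. Yuan. Quantum advantage in tolerant junta testing. arXiv:2606.23194, 2026.

[16] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proceedings of STOC*, 2011.

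[17] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2):857–883, 2019.
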